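# Differentially Private Synthetic Records for Linear Queries via Exact Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how accurately a sequence of requests for synthetic records can be served under differential privacy. Each request names an attribute with $k$ possible values and $m$ linear queries on it. It is answered by one record, whose distribution should match the data on these queries. Established methods compute a private distribution and sample from it. We show that the distribution need not be private: if the smoothed, entropy-regularized query release problem is solved exactly, without noise, then samples from its solution are private. For $n$ individuals and $M\ge\varepsilon n$ adaptively chosen requests, the bias is
$$\mathcal O\Big(\frac{\sqrt{M\log k\,\log m\,\log(1/\delta)}}{\varepsilon n}\Big),$$
and we prove that in high dimension no $(\varepsilon,\delta)$-private algorithm does better. At $M=\varepsilon n$ this is of order $(\varepsilon n)^{-1/2}$, whereas private distributions must have error of order $(\varepsilon n)^{-1/4}$. A second algorithm attains the minimax bias for every $M$, up to factors polylogarithmic in $m/\delta$.

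## 1 Introduction

Synthetic data give analysts records that resemble a sensitive dataset, and differential privacy limits what these records disclose. The standard methods for linear queries first compute a private distribution and then sample from it.

Micali, Lezane and Betken [1] carry out the first step by convex optimization. They smooth the maximal query error, add an entropy term, and run a first-order method. Privacy comes from noise in the gradients, and sampling is treated as post-processing. Their objective also has a unique exact minimizer, which is a deterministic function of the data and so is not private. This article asks whether *samples from the exact minimizer* are private, and how many may be drawn.

The question matters most when the distribution of interest keeps changing. A panel survey has a new wave in every period, and a stochastic algorithm may need one example per step, with features that depend on its current iterate. In such cases a complete private distribution is paid for at every step, although few records are drawn from it.

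### Related Works

For one class of $m$ queries, private multiplicative weights and MWEM [2, 3] achieve the optimal error in high dimension [4, 5]. Composed over $M$ attributes, they have error $\mathcal O(\sqrt{u\log m})$, where
$$u:=\frac{\sqrt{M\log k\,\log(1/\delta)}}{\varepsilon n}.$$
To our knowledge this is the best previous guarantee for our problem when $k$ and $m$ are large.

Sampling has been used as a source of privacy before. Smoothed histograms are analysed in [6, 7], and [8] gives a noiseless method for low-order marginals. DualQuery [9] obtains privacy by sampling queries. Private sampling in total variation was introduced in [10], which shows that a $k$-valued attribute requires $n=\Omega(k/\varepsilon)$. Later work treats several samples [11], Gaussian data [12] and public side information [13]. In [14], sampling amplifies the privacy of a linear generator that is already private.

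Closest in spirit to our composition result is [15], which obtains many low-bias estimates of sparse gradients at a small privacy cost. These estimates are signed vectors rather than records.

### Our contributions

We prove that the exact minimizer is far more stable in Kullback–Leibler divergence than its likelihood ratios suggest (Theorem 1). Consequently, sampling from it serves $M\ge\varepsilon n$ adaptive requests with bias $\mathcal O(u\sqrt{\log m})$ (Theorem 2). This squares the previous dependence on $u$.

For fewer requests, we replace the smoothing by random tolerances (Theorems 3 and 4). Up to factors polylogarithmic in $m/\delta$, the resulting bias is
$$\frac{\sqrt{M\log k}}{\varepsilon n}+\frac{\log^{1/4}k}{\sqrt{\varepsilon n}}.$$
Thus $\varepsilon n/\sqrt{\log k}$ unrelated requests can be served almost as accurately as one.

Finally, Theorem 5 shows that in high dimension the first bound is optimal up to a constant, and the second up to the suppressed factors, among all private algorithms. It also shows that the improvement is unavailable to algorithms that must output accurate private distributions.

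## 2 Preliminaries

A dataset is a tuple $S_n=(x_1,\dots,x_n)\in\mathcal X^n$, where $\mathcal X$ is arbitrary. Let $\mathcal Z=\{1,\dots,k\}$, let $\Delta_k$ be the set of distributions on $\mathcal Z$, and let $H(\mathcal D)=\sum_z\mathcal D(z)\log\mathcal D(z)$. We assume $k,m\ge2$.

A *request* $(f,\mathcal Q)$ consists of an attribute $f:\mathcal X\to\mathcal Z$ and a set $\mathcal Q=-\mathcal Q\subset[-1,1]^k$ of at most $m$ queries. We write $\|x\|_{\mathcal Q}=\max_{q\in\mathcal Q}\langle q,x\rangle$. The empirical distribution of $f(x_1),\dots,f(x_n)$ is denoted by $\mathcal P_n^f$, and the law of $f(x)$ for $x\sim\mathcal P$ by $\mathcal P^f$.

A *sampler* receives $M$ requests $(f_t,\mathcal Q_t)$, each of which may depend on the earlier replies. It replies to each with a record $Z_t\in\mathcal Z$.

**Definition 1.** A sampler has *bias* at most $\gamma$ if, for every dataset and every history, the conditional law $\mathcal D_t$ of $Z_t$ satisfies $\|\mathcal P_n^{f_t}-\mathcal D_t\|_{\mathcal Q_t}\le\gamma$. For requests fixed in advance, it has *population bias* at most $\gamma$ if $\|\mathcal P^{f_t}-\mathrm{Law}(Z_t)\|_{\mathcal Q_t}\le\gamma$ for all $t$ and all $\mathcal P$, where $S_n\sim\mathcal P^n$.

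By Jensen's inequality, the population bias is at most the bias. We prove upper bounds on the bias and lower bounds on the population bias.

### Differential Privacy

Two datasets are *neighboring* if they differ in one entry. Their empirical distributions are then within $2/n$ in $\ell_1$.

**Definition 2.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S_n)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(S_n')\in E)+\delta$ for all neighboring $S_n,S_n'$ and all events $E$. A sampler is $(\varepsilon,\delta)$-DP if $(Z_1,\dots,Z_M)$ is, for every strategy of choosing the requests.

Throughout, $0<\varepsilon\le1$ and $L:=\log(1/\delta)\ge1$. We use the following Bernstein-type composition rule, a variant of the argument behind truncated concentrated privacy [16].

**Lemma 1.** Let $\beta\ge1$. Suppose that each reply is drawn, with fresh randomness, from a strictly positive distribution determined by the request and the dataset. Suppose that for every request, the distributions $F,F'$ on neighboring datasets satisfy
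$$\mathrm{KL}(F\|F')\le\frac{\varepsilon^2}{12M\beta},\qquad F\Big(\log\frac F{F'}>\frac{\varepsilon}{2\beta}\Big)\le\delta_0 .$$
Then the sampler is $(\varepsilon,e^{-\beta}+M\delta_0)$-DP.

## 3 A stable optimization problem

Fix $\mathcal Q$. For $\sigma>0$, let $h_\sigma:\mathbb R^k\to\mathbb R$ be convex and differentiable, with
$$h_\sigma\ge\|\cdot\|_{\mathcal Q},\qquad h_\sigma(0)\le\sigma w,\qquad\|\nabla h_\sigma(x)-\nabla h_\sigma(y)\|_\infty\le\frac{\|x-y\|_1}{\sigma}.\tag{1}$$
Two choices satisfy (1).

- The Gaussian smoothing of [1] is $h_\sigma(x)=\mathbb E\|x+\xi\|_{\mathcal Q}$ with $\xi\sim\mathcal N(0,\sigma^2I_k)$. Here $w$ is the Gaussian width of $\mathcal Q$.
- The log-sum-exp smoothing is $h_\sigma(x)=\sigma\log\sum_{q}e^{\langle q,x\rangle/\sigma}$. Here $w=\log m$.

For $P\in\Delta_k$ and $\alpha>0$, define
$$\mathcal D(P):=\operatorname*{argmin}_{\mathcal D\in\Delta_k}\;h_\sigma(P-\mathcal D)+\alpha H(\mathcal D).\tag{2}$$
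With Gaussian smoothing, this is problem $(P_{\alpha,\sigma})$ of [1].

**Theorem 1.** For all $P,P'\in\Delta_k$:

1. $\|P-\mathcal D(P)\|_{\mathcal Q}\le\sigma w+\alpha\log k$;
2. $\|\log\mathcal D(P)-\log\mathcal D(P')\|_\infty\le 2\|P-P'\|_1/(\alpha\sigma)$;
3. $\mathrm{KL}(\mathcal D(P)\,\|\,\mathcal D(P'))\le\|P-P'\|_1^2/(4\alpha\sigma)$.

Part 2 resembles the sensitivity bounds for regularized risk minimization [17]. On neighboring datasets it bounds the log-likelihood ratio by $b=4/(\alpha\sigma n)$, which alone would give a divergence of order $b^2$. Part 3 gives $b/(4n)$, and this gain drives our results.

Both modifications of the query error are needed. For $\alpha=0$, the empirical distribution is a minimizer. Without smoothing, take $\mathcal Q=\{\pm e_1\}$, $2\le n\le k$ and $\alpha\log k\le1$. The minimizer then gives the point $1$ mass $1/n$ if it occurs once in the data, and mass at most $1/k$ if it does not occur. So even one record forces $\delta\ge1/n-e^\varepsilon/k$.

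## 4 Many requests: Sampling from the exact solution

**Algorithm 1** (exact solution sampler)

1. Set $\kappa=\dfrac{(\varepsilon n)^2}{12L\max\{M,\varepsilon n\}}$, $\ \sigma=\sqrt{\dfrac{\log k}{w\kappa}}$ and $\alpha=\dfrac1{\sigma\kappa}$.
2. On request $(f,\mathcal Q)$, solve (2) with $P=\mathcal P_n^f$ and reply with one draw from $\mathcal D(P)$.

**Theorem 2.** Algorithm 1 is $(\varepsilon,\delta)$-DP and has bias at most
$$\frac{7\sqrt{w\,\log k\,\log(1/\delta)\,\max\{M,\varepsilon n\}}}{\varepsilon n}.$$

The only randomness in Algorithm 1 is the draw of the records. The solver is arbitrary, and its iterations cost no privacy. Solving each problem to within $\eta$ in total variation adds at most $(1+e^\varepsilon)M\eta$ to $\delta$.

Repeating one request $n$ times gives a synthetic dataset as large as the original. With log-sum-exp smoothing, its empirical distribution $\widehat{\mathcal P}$ satisfies
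$$\mathbb E\|\mathcal P^f-\widehat{\mathcal P}\|_{\mathcal Q}\le\Big(3+\frac{7\sqrt{\log k\,\log(1/\delta)}}{\varepsilon}\Big)\sqrt{\frac{\log m}{n}},$$
because each of the two sampling errors is at most $\sqrt{2\log m/n}$ in expectation.

## 5 Few requests: Random tolerances

For $M\le\varepsilon n$, Theorem 2 has a factor $\log^{1/2}k$. For a single request, MWEM has only $\log^{1/4}k$, but its analysis provides no analogue of Theorem 1(3). We now construct a sampler with both properties.

### 5.1 A randomized objective

Fix $\lambda>0$ and an integer $p\ge1$, and put $\omega=p+\log m$. On $\mathcal Q\times\mathbb R$ consider the measure
$$\Lambda(\{q\}\times d\tau)=\lambda^{-1}e^{\tau/\lambda-2\omega}\,d\tau .$$
Let $\Pi$ be a Poisson process with intensity $\Lambda$ restricted to $\{\tau\ge\omega\lambda\}$. A point $(q,\tau)$ penalizes any error on $q$ above the tolerance $\tau$:
$$\mathcal D(P,\Pi):=\operatorname*{argmin}_{\mathcal D\in\Delta_k}\;\frac1{2p}\sum_{(q,\tau)\in\Pi}\big(\langle q,P-\mathcal D\rangle-\tau\big)_+^2+H(\mathcal D).\tag{3}$$
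Only the finitely many points with $\tau<2$ contribute. A draw from $\mathcal D(P,\Pi)$ has law $F(P):=\mathbb E\,\mathcal D(P,\Pi)$.

**Theorem 3.** Let $K=1+14\log k/(\omega\lambda^2)$, and let $P,P'\in\Delta_k$ satisfy $\|P-P'\|_1\le2/n$. Then:

1. $\|P-F(P)\|_{\mathcal Q}\le\lambda\,(2\omega+\log(pK))$;
2. $\mathrm{KL}(F(P)\|F(P'))\le2K/n^2$;
3. if $\varepsilon_0:=10p\sqrt K/(\lambda n)\le1$, then $S_n\mapsto\mathcal D(\mathcal P_n^f,\Pi)$ is $(\varepsilon_0,7e^{-p})$-DP.

Problem (3) is a form of objective perturbation [17]. For fixed $\Pi$ it is stable for the same reason as (2). Moreover, its solution depends only on the tolerances that it exceeds, and there are few of these. We count them in the spirit of the sampling lemma of [18], and compute their law as in the theory of Poisson stopping sets [19].

### 5.2 Bounding the overall bias

**Algorithm 2** (random tolerance sampler)

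1. Set $p=\big\lceil\log\frac{224MLn}{\varepsilon\delta}\big\rceil$, $\ \omega=p+\log m$ and
$$\lambda^2=\frac{720ML\log k}{\omega(\varepsilon n)^2}+\frac{310pL}{\varepsilon n}\sqrt{\frac{\log k}{\omega}}.$$
2. If $\omega\lambda>1$, reply to every request with a fixed record.
3. Otherwise, on request $(f,\mathcal Q)$, draw a fresh $\Pi$ and reply with one draw from $\mathcal D(\mathcal P_n^f,\Pi)$.

**Theorem 4.** Algorithm 2 is $(\varepsilon,\delta)$-DP and has bias at most $5\omega\lambda$. For $\delta\le1/n$ and $M\le(\varepsilon n)^2$, this is
$$\mathcal O\left(\frac{\sqrt{M\log k\,\log(m/\delta)\log(1/\delta)}}{\varepsilon n}+\frac{\log^{1/4}k\;\log^{3/4}(m/\delta)\,\log(1/\delta)}{\sqrt{\varepsilon n}}\right).$$

## 6 Conclusion

Smoothing and entropy regularization together make sampling private, and the resulting sampler is minimax optimal for $M\ge\varepsilon n$. Table 1 compares the rates. The lower bounds are proved in Appendix D.

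| Method | Range | Guarantee |
|---|---|---|
| **Established:** MWEM with composition | all $M$ | $\mathcal O\big((MdL)^{1/4}\sqrt{\log m/(\varepsilon n)}\big)$ |
| **New:** lower bound for private distributions | all $M$ | $\Omega\big((Md)^{1/4}\sqrt{\log m/(\varepsilon n)}\big)$ |
| **New:** minimax bias (Algorithm 1) | $M\ge\varepsilon n$ | $\Theta\big(\sqrt{MdL\log m}/(\varepsilon n)\big)$ |
| **New:** minimax bias (Algorithm 2) | all $M$ | $\widetilde\Theta\big(\sqrt{Md}/(\varepsilon n)+d^{1/4}/\sqrt{\varepsilon n}\big)$ |

*Table 1. Rates for $\mathcal Z=\{0,1\}^d$ in the regime of Theorem 5, truncated at a constant. The tilde hides powers of $\log(m/\delta)$ only.*

The gain concerns distinct requests. For one request repeated many times we do not improve on MWEM, whose output can be reused at no cost. For $M<\varepsilon n$, the exact powers of $\log m$ and $\log(1/\delta)$ remain open.

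# Appendix

**Notation.** We write $J(\mathcal D,\mathcal D')=\langle\log\mathcal D-\log\mathcal D',\mathcal D-\mathcal D'\rangle$ for the symmetrized KL divergence. By Pinsker's inequality, $J(\mathcal D,\mathcal D')\ge\|\mathcal D-\mathcal D'\|_1^2$. The symbol "const" denotes a multiple of the all-ones vector.

## A Auxiliary results

We use three standard facts.

**(F1)** If $\Psi$ is convex and differentiable, then $\Psi(P-\mathcal D)+H(\mathcal D)$ has a unique minimizer on $\Delta_k$. It is strictly positive and is characterized by $\log\mathcal D=\nabla\Psi(P-\mathcal D)+\text{const}$.

**(F2)** (Co-coercivity; [20, Theorem 2.1.5].) For a convex function on $\mathbb R^k$, the last condition in (1) implies
$$\langle\nabla h_\sigma(x)-\nabla h_\sigma(y),x-y\rangle\ge\sigma\|\nabla h_\sigma(x)-\nabla h_\sigma(y)\|_\infty^2.$$

**(F3)** (Mecke's formula; [21, Theorem 4.4].) Let $\Pi$ be a Poisson process with diffuse $\sigma$-finite intensity $\Lambda$, and let $g\ge0$ be measurable. Summing over tuples of distinct points,
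$$\mathbb E\sum_{x_1,\dots,x_s\in\Pi}g(x_1,\dots,x_s,\Pi)=\int\mathbb E\,g(x_1,\dots,x_s,\Pi\cup\{x_1,\dots,x_s\})\,d\Lambda^s.$$

*Proof of Lemma 1.* Let $\theta=2\beta/\varepsilon\ge2$, and define
$$g(v)=ve^v-e^v+1,\qquad j(v)=e^{(1+\theta)v}-1-(1+\theta)(e^v-1).$$
Both vanish at $0$. For $0\ne v\le1/\theta$,
$$0\le\frac{j'(v)}{g'(v)}=\theta(1+\theta)\frac{e^{\theta v}-1}{\theta v}\le3\theta^2.$$
Hence $j\le3\theta^2g$ on $(-\infty,1/\theta]$. Since $g\ge0$, for every real $v$ we get
$$e^{(1+\theta)v}\mathbf 1\{v\le1/\theta\}\le1+(1+\theta)(e^v-1)+3\theta^2g(v).$$
Substitute $v=\ell:=\log(F/F')$ and average over $F'$:
$$\mathbb E_F\big[e^{\theta\ell}\mathbf 1\{\ell\le1/\theta\}\big]\le1+3\theta^2\,\mathrm{KL}(F\|F')\le1+\beta/M .$$

We may assume that the strategy is deterministic. The privacy loss is then $\sum_t\ell_t(Z_t)$. Successive conditioning gives
$$\mathbb E\big[e^{\theta\sum_t\ell_t};\ \ell_t\le1/\theta\text{ for all }t\big]\le e^\beta.$$
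As $\theta\varepsilon=2\beta$, Markov's inequality shows that the loss exceeds $\varepsilon$ with probability at most $e^{-\beta}+M\delta_0$. This implies the claim. ∎

## B Proofs for Sections 3 and 4

*Verification of (1).* The first two conditions are immediate, using Jensen's inequality in the Gaussian case. In that case $\partial_jh_\sigma(x)=\sigma^{-2}\,\mathbb E[\|x+\xi\|_{\mathcal Q}\,\xi_j]$. The third condition then follows, as in [1], from $\|\cdot\|_{\mathcal Q}\le\|\cdot\|_1$ and $\mathbb E|\xi_j|\le\sigma$. For log-sum-exp, $\sigma\nabla^2h_\sigma$ is the covariance matrix of a random vector in $[-1,1]^k$, so its entries lie in $[-1,1]$.

*Proof of Theorem 1.* Write $\mathcal D=\mathcal D(P)$ and $\mathcal D'=\mathcal D(P')$. Comparing $\mathcal D$ with the feasible point $P$ gives
$$\|P-\mathcal D\|_{\mathcal Q}\le h_\sigma(P-\mathcal D)\le h_\sigma(0)+\alpha(H(P)-H(\mathcal D))\le\sigma w+\alpha\log k.$$

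Let $q=\nabla h_\sigma(P-\mathcal D)$, $q'=\nabla h_\sigma(P'-\mathcal D')$ and $v=\|q-q'\|_\infty$. By (F1), $\mathcal D\propto e^{q/\alpha}$ and $\mathcal D'\propto e^{q'/\alpha}$. Therefore $\alpha J(\mathcal D,\mathcal D')=\langle q-q',\mathcal D-\mathcal D'\rangle$. By (F2),
$$\sigma v^2\le\langle q-q',P-P'\rangle-\langle q-q',\mathcal D-\mathcal D'\rangle.$$
Together these yield
$$\alpha J(\mathcal D,\mathcal D')+\sigma v^2\le v\,\|P-P'\|_1.$$
Thus $v\le\|P-P'\|_1/\sigma$. Since $\|\log\mathcal D-\log\mathcal D'\|_\infty\le2v/\alpha$, part 2 follows. Part 3 follows from $v\|P-P'\|_1-\sigma v^2\le\|P-P'\|_1^2/(4\sigma)$. ∎

*Proof of Theorem 2.* On neighboring datasets, Theorem 1 bounds the divergence by $\kappa/n^2\le\varepsilon^2/(12ML)$. It bounds the log-likelihood ratio by $4\kappa/n\le\varepsilon/(3L)$. So Lemma 1 applies with $\beta=L$ and $\delta_0=0$. The bias is at most $\sigma w+\alpha\log k=2\sqrt{w\log k/\kappa}$, and $2\sqrt{12}<7$. ∎

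## C Proofs for Section 5

For $\mathcal D=\mathcal D(P,\Pi)$, let $r_q=\langle q,P-\mathcal D\rangle$. The *weight* of a point $x=(q,\tau)\in\Pi$ is $\nu_x=(r_q-\tau)_+/p$. The point is *active* if $\nu_x>0$, and $A$ denotes the set of active points. By (F1),
$$\log\mathcal D=\sum_{x=(q,\tau)\in\Pi}\nu_x\,q+\text{const}.\tag{4}$$
We also define the bounded random variables
$$v_q=\Lambda(\{q\}\times(-\infty,r_q))=e^{r_q/\lambda-2\omega},\qquad V=\sum_qv_q.$$

### C.1 Counting the active points

**Lemma 2.** We have $\mathbb EV^j\le(pK)^j$ for $j=1,\dots,p$, and $\mathbb E|A|\le pK$.

*Proof.* Active points satisfy $r_q\ge\omega\lambda$. By (4) and the convexity of $H$,
$$\omega\lambda\sum_x\nu_x\le\langle\log\mathcal D,P-\mathcal D\rangle\le H(P)-H(\mathcal D)\le\log k.\tag{5}$$

Now add a point $x=(q,\tau)$ to $\Pi$, and let $t=r_q-\tau$. If $t\le0$, the minimizer does not change and $x$ is inactive. By (F3), this gives $\mathbb E|A|\le\mathbb EV$.

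Suppose $t>0$. Let $\mathcal D^+$ and $V^+$ be the new values of $\mathcal D$ and $V$, and let $\nu$ be the weight of $x$. The gradient of the old objective equals const at $\mathcal D$ and $\nu q+\text{const}$ at $\mathcal D^+$. Since the penalty is convex,
$$\|\mathcal D^+-\mathcal D\|_1^2\le J(\mathcal D^+,\mathcal D)\le\nu\langle q,\mathcal D^+-\mathcal D\rangle.$$
Hence $0\le\langle q,\mathcal D^+-\mathcal D\rangle\le\|\mathcal D^+-\mathcal D\|_1\le\nu$. Because $p\nu=(t-\langle q,\mathcal D^+-\mathcal D\rangle)_+$, we obtain
$$\frac t{2p}\le\nu\le\frac tp,\qquad V^+\ge Ve^{-t/(p\lambda)}.$$

Let $0\le j<p$. By (5) and (F3),
$$\frac{\log k}{\omega\lambda}\,\mathbb EV^j\ge\mathbb E\sum_{x\in\Pi}\nu_xV^j=\mathbb E\int_{\tau\ge\omega\lambda}\nu\,(V^+)^j\,d\Lambda .$$
For a query with $r_q\ge(\omega+1)\lambda$, restrict the integral to $t=s\lambda$ with $0<s<1$. This query contributes at least
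$$V^jv_q\,\frac{\lambda}{2p}\int_0^1se^{-2s}\,ds\ge\frac{\lambda}{14p}V^jv_q.$$
The remaining queries contribute at most $me^{1-\omega}\le1$ to $V$. Therefore
$$\mathbb E[V^j(V-1)]\le p(K-1)\,\mathbb EV^j,$$
so $\mathbb EV^{j+1}\le pK\,\mathbb EV^j$. Induction on $j$ completes the proof. ∎

### C.2 Proof of Theorem 3

*Part 1.* We have $\max_qr_q\le\lambda(2\omega+\log V)$. Take expectations and use Jensen's inequality and Lemma 2.

*Part 2.* Use the same $\Pi$ for $P$ and $P'$. The form of the weights gives
$$p(\nu_x-\nu_x')^2\le(\nu_x-\nu'_x)(r_q-r_q').$$
Moreover, $\langle q,\mathcal D-\mathcal D'\rangle=\langle q,P-P'\rangle-(r_q-r_q')$. By (4),
$$J(\mathcal D,\mathcal D')\le\sum_{x\in A\cup A'}\Big(\frac2n|\nu_x-\nu_x'|-p(\nu_x-\nu_x')^2\Big)\le\frac{|A|+|A'|}{pn^2}.$$
Take expectations and use Lemma 2 and the joint convexity of KL.

*Part 3.* Let $\bar\Pi$ be a Poisson process with the unrestricted intensity $\Lambda$. Since $\Lambda(\tau<\omega\lambda)\le me^{-\omega}=e^{-p}$, it can be coupled to equal $\Pi$ except with probability $e^{-p}$.

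Put $a_q=\langle q,P'-P\rangle/\lambda$, so that $|a_q|\le\eta:=2/(\lambda n)$. Replacing $P$ by $P'$ in (3) is the same as shifting each point $(q,\tau)$ to $(q,\tau-\lambda a_q)$. This shift multiplies the intensity of $\bar\Pi$ by $e^{a_q}$.

We may therefore keep $P$ fixed and vary the intensity. For $c\in\mathbb R^{\mathcal Q}$, let $\mathbb P_c$ be the law of the active set under the intensity $e^{c_q}\Lambda$. By (4), deleting inactive points does not change the minimizer. The output is thus the function $\mathcal D(P,A)$ of the active set, and it suffices to compare $\mathbb P_0$ with $\mathbb P_a$.

For any finite set $A$, compute $r_q$ and $v_q$ from $\mathcal D(P,A)$, and let $U(A)=\{(q,\tau):\tau<r_q\}$. By (F1), a subset $A$ of $\bar\Pi$ is the active set if and only if $\bar\Pi\cap U(A)=A$. By (F3), on sets of size $s$ the law $\mathbb P_c$ has density
$$\frac1{s!}\,\mathbf 1\{A\subset U(A)\}\exp\Big(\sum_{(q,\tau)\in A}c_q-\sum_qe^{c_q}v_q\Big)$$
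with respect to $\Lambda^s$. Consequently,
$$R_c:=\frac{d\mathbb P_c}{d\mathbb P_0}=\exp\Big(\sum_{(q,\tau)\in A}c_q-\sum_q(e^{c_q}-1)v_q\Big),\qquad\mathbb E_0R_c=1.$$

Let $\theta=1/(\eta\sqrt{2eK})$. Then $\theta\eta\le1$, and $\varepsilon_0\le1$ implies $\theta\ge1$. Using $e^y-1-y\le y^2$ for $|y|\le1$,
$$-\theta\log R_a=\log R_{-\theta a}+\sum_qv_q\big[e^{-\theta a_q}-1+\theta(e^{a_q}-1)\big]\le\log R_{-\theta a}+2\theta^2\eta^2V.$$
By Markov's inequality, $\mathbb P_0(R_{-\theta a}>e^p)\le e^{-p}$. By Lemma 2 and the coupling, $\mathbb P_0(V>epK)\le2e^{-p}$. Outside these two events, the privacy loss satisfies
$$-\log R_a\le\frac{2p}{\theta}=\frac{4\sqrt{2e}\;p\sqrt K}{\lambda n}\le\varepsilon_0.$$
So the mechanism with $\bar\Pi$ is $(\varepsilon_0,3e^{-p})$-DP. Returning to $\Pi$ adds at most $(1+e)e^{-p}$ to the second parameter. ∎

### C.3 Proof of Theorem 4

If $\omega\lambda>1$, the replies ignore the data and the bias is at most $2$. Otherwise $\omega\lambda^2\le1/\omega\le\log k$, so $K\le15\log k/(\omega\lambda^2)$. The two summands of $\lambda^2$ then give, respectively,
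$$\frac{2K}{n^2}\le\frac{\varepsilon^2}{24ML},\qquad\varepsilon_0\le\frac{\varepsilon}{8L}.$$

Let $b=\varepsilon/(4L)$ and $E=\{\log(F/F')>b\}$. Theorem 3(3) and post-processing give
$$F(E)\le e^{b/2}F'(E)+7e^{-p}\le e^{-b/2}F(E)+7e^{-p}.$$
Hence $F(E)\le28e^{-p}/b\le\delta/(2M)$. Lemma 1 with $\beta=2L$ now proves privacy.

Since $K\le n^2$ and $p\ge\log n$, we have $\log(pK)\le3\omega$. By Theorem 3(1), the bias is at most $5\omega\lambda$. Finally, $\delta\le1/n$ and $M\le(\varepsilon n)^2$ imply $p=\mathcal O(L)$, which gives the stated rate. ∎

## D Lower bounds for private sampling

**Theorem 5.** There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, $\ n^C\le k,m\le2^n$ and $e^{-\varepsilon n}\le\delta\le n^{-2}$. Each statement below holds for some finite $\mathcal X$ and some $M$ fixed requests.

1. Every $(\varepsilon,\delta)$-DP sampler has population bias at least
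$$c\min\Big\{1,\ \frac{\log^{1/4}k\,\log^{1/2}m}{\sqrt{\varepsilon n}}\Big\}.$$
2. If $M\ge\varepsilon n/\sqrt{\log k}$, every $(\varepsilon,\delta)$-DP sampler has population bias at least
$$c\min\Big\{1,\ \frac{\sqrt{M\log k\,\log m\,\log(1/\delta)}}{\varepsilon n}\Big\}.$$
3. Every $(\varepsilon,\delta)$-DP algorithm that outputs distributions $\mathcal D_1,\dots,\mathcal D_M$ satisfies
$$\sup_{\mathcal P}\max_t\ \mathbb E\|\mathcal P^{f_t}-\mathcal D_t\|_{\mathcal Q_t}\ge c\min\Big\{1,\ \frac{(M\log k)^{1/4}\log^{1/2}m}{\sqrt{\varepsilon n}}\Big\}.$$

The proof uses a block construction in the style of [4, 5], the fingerprinting identity of [22], and the group privacy argument of [23]. For $M=1$, part 3 is the known lower bound for query release.

### D.1 The hard instance

Let $d=\lfloor\frac12\log_2k\rfloor$ and $g=\lfloor\frac12\log_2m\rfloor$. Let $B=gs$, for an integer $s=\mathcal O(n)$ chosen in Section D.2. A record is a pair $(b,y)$, with a block $b=(b',b'')\in[g]\times[s]$ and $y\in\{\pm1\}^d$. For large $C$ we have $B2^d\le k$. Surplus elements of $\mathcal Z$ are treated as copies of one record.

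Let $\chi\in\{\pm1\}^s$ have four-wise independent uniform entries and take at most $(2s)^4$ values. Polynomials of degree at most three over a binary field provide such a vector. The queries are
$$q(b,y)=\zeta_{b'}\,\chi_{b''}\,y_j,$$
for all $\zeta\in\{\pm1\}^g$, all values of $\chi$ and all $j\in[d]$. They form a symmetric set $\mathcal Q$ of size at most $2^g(2s)^4d\le m$.

For $x\in\mathbb R^{\mathcal Z}$, write $x[b,j]=\sum_yx(b,y)\,y_j$. For $v\in\mathbb R^s$, the variable $\langle\chi,v\rangle$ has second moment $\|v\|_2^2$ and fourth moment at most $3\|v\|_2^4$. By Hölder's inequality,
$$\mathbb E|\langle\chi,v\rangle|\ge\frac{\|v\|_2}{\sqrt3}\ge\frac{\|v\|_1}{\sqrt{3s}}.$$
Maximizing over $\zeta$ and averaging over $\chi$ yields
$$\sum_b|x[b,j]|\le\sqrt{3s}\,\|x\|_{\mathcal Q}\quad\text{for every }j.\tag{6}$$

Let $\mathcal X=\mathcal Z^M$, and let request $t$ consist of the $t$-th coordinate and $\mathcal Q$. Draw $\mu$ uniformly from $[-1,1]^{M\times B\times d}$. Under $\mathcal P_\mu$, the coordinates $(b_t,y_t)$ of an individual $x$ are independent and $b_t$ is uniform. Given $b_t$, the $y_{t,j}$ are independent signs with means $\mu_{t,b_t,j}$. Thus $\mathcal P_\mu^{f_t}[b,j]=\mu_{t,b,j}/B$. For an array $a$ of the same shape as $\mu$, define the score
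$$T(a,x)=\sum_{t,j}a_{t,b_t,j}\,(y_{t,j}-\mu_{t,b_t,j}).$$

**Lemma 3.** Let a randomized algorithm compute a bounded array $a$ from independent $x_1,\dots,x_N\sim\mathcal P_\mu$. Suppose that
$$\sum_b\Big|\mathbb E[a_{t,b,j}\mid\mu]-\frac{\mu_{t,b,j}}B\Big|\le\frac16\quad\text{for all }t,j,\mu.$$
Then $\sum_i\mathbb E\,T(a,x_i)\ge Md/3$.

*Proof.* Fix $(t,b,j)$. Condition on the blocks of all individuals and on the other entries of $\mu$. Then $G(v)=\mathbb E[a_{t,b,j}\mid\mu_{t,b,j}=v]$ is a polynomial. Differentiating the likelihood gives
$$(1-v^2)\,G'(v)=\mathbb E\Big[a_{t,b,j}\sum_{i:\,b_{i,t}=b}(y_{i,t,j}-v)\ \Big|\ \mu_{t,b,j}=v\Big].$$
Integration by parts gives $\int_{-1}^1(1-v^2)G'=\int_{-1}^12vG$. Summing over $(t,b,j)$ and using $\mathbb E\mu_{t,b,j}^2=1/3$,
$$\sum_i\mathbb E\,T(a,x_i)=2\sum_{t,b,j}\mathbb E[\mu_{t,b,j}\,a_{t,b,j}]\ge2Md\Big(\frac13-\frac16\Big).\qquad∎$$

### D.2 Proof of Theorem 5

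Suppose that the error $\gamma$ under consideration is at most $1/(6\sqrt{3s})$. In each part we deduce $B\le B^*$, for a number $B^*=\mathcal O(n)$ that does not depend on $s$. The choice $s=\lfloor B^*/g\rfloor+1$ contradicts this. Hence
$$\gamma>\frac1{6\sqrt{3s}}=\Omega\big(\min\{1,\sqrt{g/B^*}\}\big),$$
which in each part is the claimed bound.

*Parts 1 and 3.* In part 1 we use only the first reply, so we may take $M=1$. Set $a_{1,b,j}=e_{Z_1}[b,j]$, where $e_z$ is the point mass at $z$. In part 3, let $a_{t,b,j}$ be $\mathcal D_t[b,j]$ clipped to $[-1/B,1/B]$. Clipping does not increase the distance to $\mu_{t,b,j}/B$. In both cases, (6) shows that Lemma 3 applies with $N=n$.

Let $a'$ be the array obtained when $x_i$ is replaced by an independent copy. Given $\mu$, it is independent of $x_i$. So $\mathbb E\,T(a',x_i)=0$ and
$$\mathbb E|T(a',x_i)|\le\mathbb E\Big(\sum_{t,j}(a'_{t,b_{i,t},j})^2\Big)^{1/2}\le\frac{\sqrt{Md}}B.$$
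In part 1, the last step holds because the reply lies in the block of $x_i$ with probability $1/B$. In part 3 it holds by the clipping.

Apply differential privacy to the positive and negative parts of $T$, using $|T|\le2Md$ and $e^\varepsilon-1\le2\varepsilon$:
$$\mathbb E\,T(a,x_i)\le\frac{2\varepsilon\sqrt{Md}}B+4\delta Md.$$
Sum over $i$. Since $n\delta\le1/24$, Lemma 3 gives $B\le B^*:=12\varepsilon n/\sqrt{Md}$.

*Part 2.* Let $N=\lceil220\,\varepsilon n/L\rceil$. Since $L\le\varepsilon n$, we have $N\le221\,\varepsilon n/L$. Draw $x_1,\dots,x_N\sim\mathcal P_\mu$ and run the sampler on $n$ draws with replacement from them. Set $a_{t,b,j}=e_{Z_t}[b,j]$. Apply the population guarantee to the empirical distribution of $x_1,\dots,x_N$ and average. By (6), Lemma 3 applies.

Let $n_i$ be the number of times that $x_i$ is drawn. Its mean is at most $L/(220\varepsilon)$, so Chernoff's bound gives
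$$\mathbb P\big(n_i>L/(4\varepsilon)\big)\le(4e/220)^{L/4}\le\delta^{3/4}.$$

Condition on $\mu$, on all individuals, on an independent copy of $x_i$, and on drawn indices with $n_i\le L/(4\varepsilon)$. Let $\mathbb P'$ be the law of the replies when $x_i$ is replaced by its copy. Group privacy gives
$$\mathbb P(E)\le e^{L/4}\,\mathbb P'(E)+n_i\delta^{3/4}.$$
Write $T=T(a,x_i)$, and let
$$\theta=\frac{12NL}{Md},\qquad T_0=\frac{L/4+\log\mathbb E'e^{\theta T}}{\theta}\ge-2Md.$$
By Markov's inequality, $\mathbb P(T>T_0+v)\le e^{-\theta v}+n_i\delta^{3/4}$. Integrating over $0\le v\le4Md$ gives
$$\mathbb E\,T\le T_0+\frac1\theta+4Md\,n_i\delta^{3/4}.\tag{7}$$

Now average over $x_i$, on which $\mathbb P'$ does not depend. For fixed replies, $T$ is a sum of $M$ independent terms. With probability $1-1/B$ a term is zero, and otherwise it is a sum of $d$ independent centered variables of range $2$. Jensen's inequality and Hoeffding's lemma give
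$$\mathbb E_{x_i}\log\mathbb E'e^{\theta T}\le M\log\Big(1+\frac{e^{\theta^2d/2}-1}B\Big)\le\frac{C_1M\theta^2d}{B}.\tag{8}$$
Here $C_1$ is absolute, because $M\ge\varepsilon n/\sqrt{\log k}$ implies $\theta^2d=\mathcal O(1)$.

Insert (8) into (7), bound $T$ by $2Md$ when $n_i>L/(4\varepsilon)$, and sum over $i$. Using $L/4+1\le L$, $\sum_in_i=n$ and Lemma 3,
$$\frac{Md}3\le\frac{NL}\theta+\frac{C_1NM\theta d}B+(4n+2N)\,Md\,\delta^{3/4}.$$
The first term on the right equals $Md/12$. The last is at most $Md/12$, since $\delta\le n^{-2}$ and $n\ge C$. Therefore
$$B\le B^*:=6C_1N\theta=\mathcal O\Big(\frac{(\varepsilon n)^2}{MdL}\Big),$$
and this is $\mathcal O(n)$ by the assumption on $M$. ∎
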